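# A Short Proof of the Feasibility and Suboptimality Guarantees of Distributed Primal Decomposition for Mixed-Integer Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Camisa, Notarnicola and Notarstefano introduced a distributed algorithm for Mixed-Integer Linear Programs (MILPs) whose agents share limited resources. It returns feasible solutions with bounded suboptimality, both in the limit and in finite time. The existing analysis passes through the dual of a convexified problem, an exact penalty theorem, a master problem and a subgradient method on edge variables. We replace this chain by two inequalities for one scalar, the amount by which the allocations fall short of the resources used by the convexified optimum. The first inequality forces this shortfall to zero, and the second bounds the constraint violation in terms of it. The proof is self-contained, gives all four guarantees, and also covers the smaller restriction of the later journal version.

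## I. Introduction

This paper concerns feasible MILPs of the form

$$
\begin{aligned}
J^{\rm MILP}=\min_{x_1,\dots,x_N}\ &\sum_{i=1}^N c_i^\top x_i\\
\text{subj. to }\ &\sum_{i=1}^N A_ix_i\preceq b,\qquad x_i\in X_i,\quad i\in\{1,\dots,N\}.
\end{aligned}\tag{1}
$$

Here $b\in\mathbb R^S$ and $\preceq$ is the componentwise order. Each $X_i$ is nonempty and compact, and consists of the points of a polyhedron at which prescribed coordinates are integers. We stack vectors and write $c^\top x=\sum_i c_i^\top x_i$ and $Ax=\sum_iA_ix_i$.

In the algorithm of Camisa, Notarnicola and Notarstefano [1], the agents of a network divide a restricted resource $b-\sigma$ among themselves. Each agent then picks a point of $X_i$ that exceeds its share as little as possible. The main result of [1], stated there as four theorems, says that for a suitable $\sigma$ these points are feasible for (1) and obey explicit suboptimality bounds, in the limit and after finitely many iterations.

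Earlier work falls into two groups. The first concerns convex problems. Decomposition by resource allocation is classical [5], and Laplacian allocation updates for smooth costs are studied in [6]. The penalized iteration used in [1] comes from [3], where it is analyzed by successive dualizations. A later analysis [4], valid also for random graphs, treats it as a subgradient method for a master problem in edge variables.

The second group concerns MILPs. At a vertex of the convexified problem only a few agents are fractional [7]. This fact is combined with a restriction of the resources and dual decomposition in [8], [9]. The paper [1] omits its proofs. The closest work to ours is its journal version [2], which reduces the restriction and proves both feasibility theorems and the finite-time bound. It quotes the vertex property, relies on [3] for convergence, and refers to [8] for the asymptotic bound.

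We give a direct proof of all four theorems, including convergence. Let $z^\star$ be the optimum of the convexified problem. We view the algorithm as solving the linear inequalities $y_i\succeq A_iz_i^\star$ in the allocations $y_i$, and we track their total violation, which we call the *shortfall*. Two facts suffice:

1. The local multipliers separate the current allocation from every solution of these inequalities, with a margin proportional to the shortfall (Lemma III.2).
2. The mixed-integer point exceeds $b-\sigma$ by at most a fixed vector plus the shortfall (Lemma IV.1).

Beyond elementary linear algebra and analysis, we use two textbook facts. Linear programs satisfy strong duality, and a pointed polyhedron is the convex hull of its finitely many vertices plus its recession cone.

Section II sets up the shortfall, and Section III proves that it tends to zero. Section IV derives the four guarantees. Section V compares the proof with the existing one.

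## II. Preliminaries and Network Model

### A. The Restricted LP and its Optimal Solution

Each $X_i$ is a finite union of polytopes, so $P_i=\operatorname{conv}(X_i)$ is a polytope. Put $P=\prod_iP_i$. For a restriction $\sigma\succeq0$, consider the linear program

$$
J^{\rm LP}=\min\{c^\top z:\ z\in P,\ Az\preceq b-\sigma\}.\tag{2}
$$

The three numbered assumptions in this paper are those of [1].

**Assumption II.1 (Restricted LP).** Problem (2) has exactly one optimal solution, denoted $z^\star$.

Let $F=\{i: z_i^\star\notin X_i\}$ be the set of fractional agents. The following bound is known [7], [8]. We include the standard extreme-point argument, in the style of [10].

**Lemma II.2.** Under Assumption II.1, $|F|\le S$.

*Proof.* The vertices of $P_i$ lie in $X_i$, so for each $i\in F$ there is $d_i\ne0$ with $z_i^\star\pm d_i\in P_i$. If $|F|>S$, there is a linear relation $\sum_{i\in F}\theta_iA_id_i=0$ with $\max_i|\theta_i|=1$. Move every block $i\in F$ by $\theta_id_i$, or every such block by $-\theta_id_i$. This gives two feasible points of (2) other than $z^\star$. One of them costs at most $J^{\rm LP}$, a contradiction. ∎

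### B. Allocations and Shortfall

An *allocation* is a vector $y=(y_1,\dots,y_N)$ with $y_i\in\mathbb R^S$ and $\sum_iy_i=b-\sigma$. The subproblem of agent $i$ is

$$
p_i(y_i)=\min\{c_i^\top z_i:\ z_i\in P_i,\ A_iz_i\preceq y_i\},\tag{3}
$$

with value $+\infty$ if it is infeasible. The *shortfall* is the continuous function

$$
e(y)=\sum_{i=1}^Ne_i(y),\qquad e_i(y)=\min\{\eta\ge0:\ A_iz_i^\star\preceq y_i+\eta\mathbf 1\}.\tag{4}
$$

An allocation $w$ is *covering* if $e(w)=0$. Such allocations exist: give $A_iz_i^\star$ to each agent $i$, and add the nonnegative remainder to the share of agent 1. For every covering $w$,

$$
z_i^\star\text{ is the only minimizer in (3) at }w_i,\qquad\text{so}\quad p_i(w_i)=c_i^\top z_i^\star.\tag{5}
$$

Indeed, $z_i^\star$ is feasible for this subproblem. Replacing it in $z^\star$ by any other feasible point gives another feasible point of (2), which must cost more.

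### C. Communication Network

The agents are the nodes of a connected undirected graph, and $\mathcal N_i$ is the set of neighbors of $i$. Define the Laplacian $\Lambda$ on $(\mathbb R^S)^N$ by $(\Lambda\mu)_i=\sum_{j\in\mathcal N_i}(\mu_i-\mu_j)$. It is symmetric and positive semidefinite, and its kernel consists of the vectors with equal blocks. Its range is therefore $H=\{u:\sum_iu_i=0\}$.

The pseudoinverse of $\Lambda$ defines a norm $\|u\|_\dagger=(u^\top\Lambda^\dagger u)^{1/2}$ on $H$. Expanding the square gives, for $u\in H$,

$$
\|u+\alpha\Lambda\mu\|_\dagger^2=\|u\|_\dagger^2+2\alpha\,\mu^\top u+\alpha^2\mu^\top\Lambda\mu.\tag{6}
$$

## III. Distributed Primal Decomposition and its Convergence

### A. Algorithm Description

The algorithm of [1] uses a penalty $M>0$ and step-sizes $\alpha^t$.

**Assumption III.1 (Step-size).** We have $\alpha^t\ge0$, $\sum_t\alpha^t=\infty$ and $\sum_t(\alpha^t)^2<\infty$.

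**Distributed Algorithm (DiP-FEAS-MILP [1]).** Start from any allocation $y^0$. At time $t$, agent $i$ performs three steps.

1. Compute a dual optimal solution $\mu_i^t$, associated with the resource constraint, of
$$
J_i^t=\min\{c_i^\top z_i+Mv_i:\ z_i\in P_i,\ v_i\ge0,\ A_iz_i\preceq y_i^t+v_i\mathbf 1\}.\tag{7}
$$
2. Exchange multipliers with the neighbors and set
$$
y_i^{t+1}=y_i^t+\alpha^t(\Lambda\mu^t)_i.\tag{8}
$$
3. Obtain $x_i^t$ by minimizing first $\rho_i$ and then $c_i^\top x_i$, subject to
$$
x_i\in X_i,\qquad\rho_i\ge0,\qquad A_ix_i\preceq y_i^t+\rho_i\mathbf 1.\tag{9}
$$

Ties may be broken arbitrarily. Since $\Lambda\mu^t\in H$, every $y^t$ is an allocation. Let $(z_i^t,v_i^t)$ be any minimizer in (7). Strong duality for (7) says that $\mu_i^t\succeq0$ and

$$
J_i^t\le c_i^\top z_i+Mv_i+(\mu_i^t)^\top(A_iz_i-y_i^t-v_i\mathbf 1)\qquad\text{for all }z_i\in P_i,\ v_i\ge0.\tag{10}
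$$

Letting $v_i\to\infty$ shows that $\|\mu_i^t\|_1\le M$.

### B. Convergence to a Covering Allocation

The next lemma is the main step.

**Lemma III.2 (Margin).** Let Assumption II.1 hold. There is $M_0\ge0$, depending only on problem (2), with the following property. For each $M>M_0$ there is $\kappa>0$ such that, for all $t$ and all covering $w$,

$$
\kappa\,e(y^t)\ \le\ \sum_{i=1}^NJ_i^t-J^{\rm LP}\ \le\ (\mu^t)^\top(w-y^t).\tag{11}
$$

*Proof.* For the right inequality, put $(z_i,v_i)=(z_i^\star,0)$ in (10), use $A_iz_i^\star\preceq w_i$, and sum over $i$.

For the left inequality, consider the polyhedron

$$
Q=\{(z,v):\ z\in P,\ v\ge0,\ Az\preceq b-\sigma+v\mathbf 1\}
$$

and the functions

$$
g(z,v)=c^\top z+Mv-J^{\rm LP},\qquad h(z,v)=v+\sum_i\|A_i(z_i-z_i^\star)\|_\infty .
$$

Both vanish at $(z^\star,0)$. At any other vertex of $Q$ with $v=0$, uniqueness gives $g>0$. At a vertex with $v>0$, we have $g>0$ once $M>(J^{\rm LP}-c^\top z)/v$. Let $M_0$ be the largest of $0$ and these finitely many ratios. For $M>M_0$ we can then choose $\kappa\in(0,M]$ with $\kappa h\le g$ at every vertex.

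Since $P$ is bounded, each point of $Q$ arises from a convex combination of vertices by adding a nonnegative amount to $v$. The function $\kappa h-g$ is convex and nonincreasing in $v$. Hence $\kappa h\le g$ on all of $Q$.

Summing the constraints in (7) shows that $(z^t,\sum_iv_i^t)\in Q$. At this point $g=\sum_iJ_i^t-J^{\rm LP}$. Also $h\ge e(y^t)$ there, because

$$
A_iz_i^\star\preceq y_i^t+\big(v_i^t+\|A_i(z_i^t-z_i^\star)\|_\infty\big)\mathbf 1.\qquad∎
$$

**Proposition III.3 (Convergence).** Let Assumptions II.1 and III.1 hold, and let $M>M_0$. Then $y^t$ converges to a covering allocation $y^\infty$. In particular, $e(y^t)\to0$.

*Proof.* Let $w$ be covering and put $C=NM^2\|\Lambda\|_2$. By (6), (8) and (11),

$$
\|y^{t+1}-w\|_\dagger^2\le\|y^t-w\|_\dagger^2-2\kappa\alpha^te(y^t)+C(\alpha^t)^2.\tag{12}
$$

Summing over $t$ shows that $(y^t)$ is bounded and that $\sum_t\alpha^te(y^t)<\infty$. Since $\sum_t\alpha^t=\infty$, we get $\liminf_t e(y^t)=0$. So some subsequence converges to a covering allocation $y^\infty$.

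Now take $w=y^\infty$ in (12). For all $t\ge\tau$,

$$
\|y^t-y^\infty\|_\dagger^2\le\|y^\tau-y^\infty\|_\dagger^2+C\sum_{k\ge\tau}(\alpha^k)^2.
$$

The right side tends to zero as $\tau$ runs through the subsequence. ∎

The next two remarks connect these statements with earlier work and are not used later.

**Remark III.4 (Size of the Penalty).** In [1], [2] the penalty is taken sufficiently large. In [3], [4] the condition is $M>\|\lambda\|_1$, where $\lambda$ is an optimal multiplier of the coupling constraint. For such a multiplier of (2), $J^{\rm LP}\le c^\top z+\|\lambda\|_1v$ on $Q$. Thus $M_0\le\|\lambda\|_1$, and every penalty allowed there is allowed here.

**Remark III.5 (LP Iterates).** The other convergence claims of [1] also follow. By (11) with $w=y^\infty$, the values of $g$, and hence of $h$, at $(z^t,\sum_iv_i^t)$ tend to zero. So $v_i^t\to0$, and every limit point of $(z^t)$ solves (2). Moreover, $y^\infty$ minimizes $\sum_ip_i(y_i)$ over allocations. This sum is at least $J^{\rm LP}$, since solutions of (3) stack to a feasible point of (2), and (5) gives equality at $y^\infty$.

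## IV. Feasibility Guarantees and Suboptimality Bounds

Throughout this section, Assumptions II.1 and III.1 hold for the restriction $\sigma$ in use, and $M>M_0$.

### A. Restriction and Mixed-Integer Recovery

Let $A_i^s$ be row $s$ of $A_i$, and set

$$
L_i^s=\min_{x_i\in X_i}A_i^sx_i,\qquad U_i^s=\max_{x_i\in X_i}A_i^sx_i,\qquad \ell_i=\min_{x_i\in X_i}\max_s\,(A_i^sx_i-L_i^s).
$$

Let $x_i^L\in X_i$ attain $\ell_i$. Define a vector $r\succeq0$ and a scalar $\sigma^{\rm ASY}$ by

$$
r_s=\max_i\min\{\ell_i,\ U_i^s-L_i^s\},\qquad\sigma^{\rm ASY}=(S+1)\max_i\ell_i.\tag{13}
$$

The restriction of [1] is $\sigma^{\rm ASY}\mathbf 1$, and that of [2] is $Sr\preceq\sigma^{\rm ASY}\mathbf 1$. We treat a general $\sigma$. The four theorems of [1] are the cases $\sigma=\sigma^{\rm ASY}\mathbf 1$ of Theorems IV.2 and IV.4, and $\sigma=(\sigma^{\rm ASY}+\delta)\mathbf 1$ of Theorems IV.5 and IV.6.

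**Lemma IV.1 (Recovery).** Let $y$ be any allocation, and let $x$ be obtained from step (9) with $y$ in place of $y^t$. Then

$$
Ax\preceq b-\sigma+Sr+e(y)\mathbf 1.\tag{14}
$$

*Proof.* Write $e_i=e_i(y)$, and let $\rho_i$ be the minimal value in (9).

If $i\notin F$, then $(z_i^\star,e_i)$ is feasible in (9). So $\rho_i\le e_i$ and $A_ix_i\preceq y_i+e_i\mathbf 1$.

If $i\in F$, we use $L_i\preceq A_iz_i^\star\preceq y_i+e_i\mathbf 1$. This makes $(x_i^L,e_i+\ell_i)$ feasible in (9), so $A_ix_i\preceq y_i+e_i\mathbf 1+\ell_i\mathbf 1$. It also gives $A_ix_i\preceq U_i\preceq y_i+e_i\mathbf 1+(U_i-L_i)$. Together these yield $A_ix_i\preceq y_i+e_i\mathbf 1+r$.

Sum over $i$ and use $|F|\le S$. ∎

### B. Asymptotic Guarantees

Let $x^\infty$ be obtained from step (9) at $y^\infty$. By construction, $x_i^\infty\in X_i$ for all $i$.

**Theorem IV.2 (Feasibility).** If $\sigma\succeq Sr$, then $x^\infty$ is feasible for (1).

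*Proof.* Apply (14) with $e(y^\infty)=0$. ∎

The following assumption is needed only for the cost bounds.

**Assumption IV.3 (Slater Point).** There is $\hat z\in P$ with $\zeta:=\min_s(b-\sigma-A\hat z)_s>0$.

**Theorem IV.4 (Suboptimality Bound).** Let Assumption IV.3 hold. The agents whose solution of (3) at $y_i^\infty$ lies outside $X_i$ are exactly the at most $S$ members of $F$, and

$$
c^\top x^\infty-J^{\rm MILP}\le\sum_{i\in F}\big(c_i^\top x_i^\infty-p_i(y_i^\infty)\big)+\frac{\|\sigma\|_\infty}{\zeta}\sum_{i=1}^N\big(c_i^\top\hat z_i-p_i(y_i^\infty)\big).\tag{15}
$$

*Proof.* The first claim follows from (5) and Lemma II.2. For $i\notin F$, the pair $(z_i^\star,0)$ is feasible in (9) at $y^\infty$, so $c_i^\top x_i^\infty\le c_i^\top z_i^\star$. Hence

$$
c^\top x^\infty-J^{\rm LP}\le\sum_{i\in F}(c_i^\top x_i^\infty-c_i^\top z_i^\star).
$$

Next let $\bar x$ solve (1), and put $a=\|\sigma\|_\infty$. Then $A\bar x\preceq b-\sigma+a\mathbf 1$ and $A\hat z\preceq b-\sigma-\zeta\mathbf 1$. So $(\zeta\bar x+a\hat z)/(\zeta+a)$ is feasible for (2). This gives $(\zeta+a)J^{\rm LP}\le\zeta J^{\rm MILP}+a\,c^\top\hat z$, that is,

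$$
J^{\rm LP}-J^{\rm MILP}\le\frac{\|\sigma\|_\infty}{\zeta}\sum_{i=1}^N(c_i^\top\hat z_i-c_i^\top z_i^\star).\tag{16}
$$

Add the two displayed bounds and use $c_i^\top z_i^\star=p_i(y_i^\infty)$ from (5). ∎

Put $\gamma_i=\max_{X_i}c_i^\top x_i-\min_{X_i}c_i^\top x_i$. Each summand with index $i$ in (15) and (16) is at most $\gamma_i$. In particular, (15) implies the a priori bound $(S+N\|\sigma\|_\infty/\zeta)\max_i\gamma_i$ of [2].

### C. Finite-Time Guarantees

**Theorem IV.5 (Finite-Time Feasibility).** If $\sigma\succeq Sr+\delta\mathbf 1$ with $\delta>0$, there is a finite $T_\delta$ such that $x^t$ is feasible for (1) for all $t\ge T_\delta$.

*Proof.* By Proposition III.3, $e(y^t)\le\delta$ for all large $t$. Apply (14). ∎

**Theorem IV.6 (Finite-Time Suboptimality Bound).** Let Assumption IV.3 hold, let $\epsilon_1,\dots,\epsilon_N>0$, and put $\Gamma=\zeta^{-1}\sum_i\gamma_i$. There is a finite $T$ such that, for all $t\ge T$,

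$$
c^\top x^t-J^{\rm MILP}\le\sum_{i=1}^N(c_i^\top x_i^t-J_i^t)+\sum_{i=1}^N\|\mu_i^t\|_1\epsilon_i+\Gamma\|\sigma\|_\infty.\tag{17}
$$

*Proof.* Choose $T$ so that $\|y_i^t-y_i^\infty\|_\infty\le\epsilon_i$ for all $i$ and all $t\ge T$. Then (11) with $w=y^\infty$ gives $\sum_iJ_i^t-J^{\rm LP}\le\sum_i\|\mu_i^t\|_1\epsilon_i$. By (16), $J^{\rm LP}-J^{\rm MILP}\le\Gamma\|\sigma\|_\infty$. Add these inequalities, and then add $c^\top x^t-\sum_iJ_i^t$ to both sides. ∎

**Remark IV.7 (Dependence on $\delta$).** In the setting of Theorem IV.5, $x^t$ can be infeasible only when $e(y^t)>\delta$. Summing (12) therefore gives, for any covering $w$,

$$
\sum_{t:\ x^t\text{ infeasible}}\alpha^t\ \le\ \frac{\|y^0-w\|_\dagger^2+C\sum_t(\alpha^t)^2}{2\kappa\delta}.
$$

Here $\kappa$ depends on $M$ and on the restricted problem. This is an analogue of the perceptron mistake bound [11].

## V. Comparison with the Existing Analysis

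The table lists the steps of the existing proof and their counterparts here. Statement numbers refer to the arXiv versions.

| Existing step | Source | Here |
|---|---|---|
| Dualize the coupled problem and invoke an exact penalty theorem | [3, Sec. III-A], [4, Lemma II.7] | Vertex comparison in Lemma III.2 |
| Prove equivalence with a master problem | [2, Lemma II.2], [4, Lemma II.8] | Only observation (5), used for Theorem IV.4 |
| Obtain subgradients of a second dual function, or of value functions | [3, Secs. III-B, III-C], [4, Sec. II-D] | Substitute $z_i^\star$ in (10) |
| Pass to edge variables and analyze a subgradient method | [3, Sec. III-C], [4, Secs. III, IV] | Sum (12) |
| Recover the primal optimum from limit points | [3, Thm. II.6], [4, Thm. II.5] | Not needed |
| Prove feasibility at the limit, then perturb to finite time | [2, Thms. IV.2, IV.7] | One inequality, (14) |

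The results of [3], [4] cover general convex problems under a Slater condition. Our argument is shorter because it uses polyhedrality and uniqueness, both already assumed in [1], in the convergence proof itself. Inequality (11) then controls the same quantity that appears in (14), so nothing has to be transferred between auxiliary problems.

The techniques behind the individual steps are classical. The left half of (11) is an instance of the sharpness of linear programs [12], [13], combined with the big-$M$ argument. The summation in Proposition III.3 is the usual quasi-Fejér argument for subgradient methods (see, e.g., [14]), with $\|\cdot\|_\dagger$ doing the work of the edge variables. Averaging with a Slater point is a standard error-bound device [15]. The comparison with $x_i^L$, the saturated restriction, and the use of $\delta$ to absorb the allocation error are due to [1], [2]. Our contribution is the reduction of the whole analysis to the shortfall inequalities (11) and (14).

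## VI. Conclusions

We proved the asymptotic and finite-time guarantees of distributed primal decomposition for MILPs under the hypotheses of [1], for the restrictions of both [1] and [2]. A comparison at the vertices of one polyhedron shows that the algorithm drives the shortfall to zero, and one recovery inequality turns this into feasibility. Both cost bounds then follow by averaging an optimal solution with a Slater point.
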